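# Mixtures of Regression Curves with Unknown Error Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a finite mixture of nonparametric regressions in which the number of components, the covariate-dependent proportions and the error distributions are all unknown. Each component has its own error distribution, which does not depend on the covariate. If no two curves differ by a constant on a set of positive probability, the components are identifiable without smoothness, moment, symmetry or separation conditions. Suppose further that the curves lie in a known Hölder ball, the proportions have a known positive lower bound, and the design density is bounded above and below. A multiscale estimator then recovers the number of components. On a neighborhood of almost every point, it estimates the curves, up to labels and additive constants, at the uniform rate for a single regression curve. The proportions need only be measurable. If the errors also have finite Fisher information, one weighted local polynomial step on such a neighborhood attains, at almost every point, the asymptotic variance of local likelihood with known error distributions.

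*Key words:* Adaptive estimation; Characteristic function; Identifiability; Local polynomial regression; Mixture of regressions.

## 1 Introduction

Yao, Lindsay, and Li (2012) found in simulations that local modal regression is nearly as efficient as the "omniscient" local likelihood estimator, which knows the error density. They left mixtures of regressions for further research. There the modes alone do not suffice, since an equal mixture of two unit-variance normal densities has only one mode when the means differ by at most 2. We ask whether overlapping curves can be recovered without knowing their error distributions, and whether the omniscient estimator can still be matched.

For one curve, adaptation to the error distribution is well studied; see Linton and Xiao (2007) and Young, Shah, and Samworth (2026). Hunter and Young (2012) and Ma, Wang, Xu, and Yao (2021) treated mixtures of nonparallel linear regressions with unknown errors. For nonparametric curves, Huang, Li, and Wang (2013) assumed normal errors, and Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017) assumed two components with a common symmetric error. Aragam and Yang (2023) proved uniform consistency when the common error density is a Gaussian convolution and the curves are well separated at some point. The closest work is Kitamura and Laage (2018), who used the variation of nonparallel curves to identify component-specific error distributions. They imposed conditions on the moment generating or characteristic functions, and obtained a polynomial rate for two components. To our knowledge, neither the single-curve rate nor omniscient efficiency has been established for a general number of components with unknown errors.

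In this paper, we obtain both for nonparallel Hölder curves, when the design density is bounded above and below and the proportions are bounded below. The rate requires no condition on the error distributions, and efficiency requires finite Fisher information. Neither requires continuous proportions. The results hold for each fixed model, away from a null set of covariate values, and up to labels and additive constants. If the errors are known to be symmetric about zero, the constants are recovered too.

Section 2 defines the estimators and states their properties. Section 3 gives examples, and Section 4 discusses limitations. The Appendix contains the conditions and proofs.

## 2 Mixture Regression Estimator

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where

$$
P(Y\le y\mid X=x)=\sum_{j=1}^k\pi_j(x)\,G_j\{y-m_j(x)\}. \tag{2.1}
$$

The $\pi_j$ are positive and sum to one, and the $G_j$ are distribution functions. We call the curves *nonparallel* if

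$$
P\{m_j(X)-m_l(X)=a\}=0\quad\text{for all } j\ne l \text{ and } a\in\mathbb R. \tag{2.2}
$$

Nonparallel curves may cross, and they may be arbitrarily close relative to the spread of the errors. If $c_j$ is the characteristic function of $G_j$, then

$$
\varphi(t\mid x)\equiv E(e^{\mathrm itY}\mid X=x)=\sum_{j=1}^k\pi_j(x)c_j(t)e^{\mathrm itm_j(x)}.
$$

At a fixed $t$, the errors enter only through $k$ complex numbers, which are the same for every $x$. Fixed frequencies will play the role that the fixed response bandwidth plays in local modal regression.

For estimation, let $X\in[0,1]^d$. Fix $\alpha>0$ and put $r=\lceil\alpha\rceil-1$. Let $\|g\|_\alpha$ be the sum of the supremum norms of the partial derivatives of $g$ of order at most $r$ and the Hölder constants, with exponent $\alpha-r$, of those of order $r$. Put $\mathcal H=\{g:\|g\|_\alpha\le M\}$.

Let $L$ be the largest power of 2 not exceeding $\log n$, and let $T_n=\{l/L:1\le l\le L^2\}$. These sets increase to the set $\mathbb D$ of positive dyadic rationals. A dyadic cube has *level* $q$ if its side is $2^{-q}$. Let $q_n$ be the largest integer with $2^{q_nd}\le n/\log^2n$.

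A *fit* with $\tilde k$ components consists of curves $\tilde m_j\in\mathcal H$, complex numbers $\tilde c_j(t)$, $t\in T_n$, of modulus at most one, and weights $w_{ij}\ge1/M$ with $\sum_jw_{ij}=1$. It is *feasible* if

$$
\left|\sum_{X_i\in D}p(X_i)\Big\{e^{\mathrm itY_i}-\sum_{j=1}^{\tilde k}w_{ij}\tilde c_j(t)e^{\mathrm it\tilde m_j(X_i)}\Big\}\right|\le4\sqrt{n_D\log n} \tag{2.3}
$$

for every $t\in T_n$, every dyadic cube $D$ of level $q\le q_n$, and every monomial $p$ of degree at most $2r$ in $2^q(x-x_D)$. Here $x_D$ is the lower corner of $D$, and $n_D$ is the number of design points in $D$.

The *multiscale estimator* is any measurably chosen feasible fit with the smallest number of components. It is arbitrary if no fit is feasible. Residual constraints of this kind go back to Nemirovski (1985) and Davies and Kovac (2001).

A constant can be moved between $m_j$ and $G_j$, so a centering is needed. For a dyadic cube $U$, put

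$$
\mu_j=\frac{E\{\pi_j(X)m_j(X)1_U(X)\}}{E\{\pi_j(X)1_U(X)\}},\qquad
\tilde\mu_j=\frac{\sum_{X_i\in U}w_{ij}\tilde m_j(X_i)}{\sum_{X_i\in U}w_{ij}}.
$$

Define $m_j^U=m_j-\mu_j$ and $c_j^U(t)=c_j(t)e^{\mathrm it\mu_j}$, and define $\tilde m_j^U$ and $\tilde c_j^U$ likewise from $\tilde\mu_j$.

We call $x$ *regular* if the $2k$ functions of $t$

$$
c_j(t)e^{\mathrm itm_j(x)}\quad(j\le k),\qquad \mathrm it\,c_j(t)e^{\mathrm itm_j(x)}\quad(j\le k) \tag{2.4}
$$

are linearly independent over $\mathbb R$. When the errors have finite Fisher information, this says that the omniscient information matrix at $x$ is nonsingular.

### 2.1 One-step weighted least squares algorithm

Let $x_0$ be an interior point of a dyadic cube $U$ of regular points. The following refinement resembles one EM iteration. It combines sample splitting (Bickel, 1982) with trigonometric approximation of scores (Feuerverger and McDunnough, 1981).

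**Pilot step.** Compute the multiscale estimator from the first $n_0=\lfloor n/\log n\rfloor$ observations, with $L$ corresponding to $n_0$. For $t\in T_{n_0}$, form the matrix

$$
\tilde\Gamma_t=\Big(n_0^{-1}\sum_{i\le n_0,\,X_i\in D}w_{ij}e^{\mathrm it\tilde m_j(X_i)}\Big)_{D,j},
$$

where $D$ ranges over the dyadic subcubes of $U$ of side $1/L$. Let $\Lambda_n$ be the set of $t$ for which the smallest singular value of $\tilde\Gamma_t$ is at least $L^{-d}$.

**E-step.** Regard complex vectors indexed by $\Lambda_n$ as real vectors of twice the length, and put $Z(y)=(e^{\mathrm ity})_{t\in\Lambda_n}$. Let the $2k$ columns of $\tilde A(x)$ be the fitted versions of (2.4). Let $\hat\Omega$ be $L^{-1}I$ plus the average of $Z(Y_i)Z(Y_i)^T$ over the pilot observations with $|X_i-x_0|\le n^{-1/(2d)}$. For $i>n_0$ with $X_i\in U$, set

$$
(W_{i1},\ldots,W_{ik},R_{i1},\ldots,R_{ik})^T=H(X_i)Z(Y_i),\qquad
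H=(\tilde A^T\hat\Omega^{-1}\tilde A)^{-1}\tilde A^T\hat\Omega^{-1}.
$$

**M-step.** Let $u^*$ be the vector of monomials of degree at most $r$ in $u$, beginning with 1. Put $u_i=(X_i-x_0)/h$ and $K_i=K(u_i)$, and define

$$
\hat m_j(x_0)=e_1^T\Big(\sum_{i>n_0}K_iW_{ij}u_i^*u_i^{*T}\Big)^{-1}\sum_{i>n_0}K_iu_i^*\{W_{ij}\tilde m_j^U(X_i)+R_{ij}\}, \tag{2.5}
$$

where $e_1=(1,0,\ldots,0)^T$.

The $W_{ij}$ replace posterior membership probabilities. They may be negative, but their conditional means are nearly proportional to $\pi_j(X_i)$ however rough $\pi_j$ is.

### 2.2 Theoretical properties

In the first theorem, $X$ may take values in any measurable space, and the curves and proportions need only be measurable.

**Theorem 2.1.** *Assume (2.1) and (2.2). Suppose that the conditional distribution has another representation of the form (2.1), with $k'$ terms. Then $k'\ge k$, and for almost every $x$ those terms can be divided into $k$ groups whose sums are $\pi_j(x)G_j\{\cdot-m_j(x)\}$, $j=1,\ldots,k$. In particular, if $k'=k$, or if the second representation also satisfies (2.2), the two representations have the same terms, up to order, for almost every $x$.*

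Call a subset of $\mathbb R$ *discrete* if it has no finite accumulation point. Put

$$
\varepsilon_n=(\log n/n)^{\alpha/(2\alpha+d)},\qquad \rho_n=n^{-\min(1/2,\,\alpha/d)}\log^2n .
$$

Note that $\varepsilon_n^2=O(\rho_n)$, and that $\rho_n/\varepsilon_n\to0$ at a polynomial rate.

**Theorem 2.2.** *Assume (A1)–(A3) in the Appendix: the design density is bounded above and below, $\pi_j\ge1/M$, and the curves belong to $\mathcal H$ and are nonparallel. The $G_j$ are arbitrary. Then the regular points form a relatively open set of probability one, and almost surely $\tilde k=k$ for all large $n$.*

*For each closed dyadic cube $U$ of regular points, the fitted components can be labelled so that the following hold almost surely.*

*(a) $\sup_{x\in U}|\tilde m_j^U(x)-m_j^U(x)|=O(\varepsilon_n)$ for every $j$.*

*(b) There are numbers $\lambda_{nj}\to1$ such that $\lambda_{nj}\tilde c_j^U(t)-c_j^U(t)=O(\rho_n)$ for every $t\in\mathbb D$ outside a discrete set.*

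*(c) If every $G_j$ is symmetric about zero and the $\tilde c_j(t)$ are restricted to be real, then (a) and (b) hold without centering. Moreover, with $\sigma$ ranging over permutations,*

$$
\sup_{x\in[0,1]^d}\ \min_\sigma\max_j|\tilde m_{\sigma(j)}(x)-m_j(x)|\to0 .
$$

The rate $\varepsilon_n$ is the optimal uniform rate for one Hölder curve with normal errors (Stone, 1982). By (b), the relevant features of the errors are estimated faster than the curves, and at nearly the parametric rate when $\alpha\ge d/2$. This is what permits efficiency.

Let $f$ be the design density, and put

$$
S=\int K(u)u^*u^{*T}du,\qquad S^*=\int K^2(u)u^*u^{*T}du,
$$

$$
b_j(h)=e_1^TS^{-1}\int K(u)u^*m_j(x_0+hu)\,du-m_j(x_0).
$$

Thus $b_j(h)=O(h^\alpha)$ is the ordinary local polynomial bias. If $G_j$ has density $g_j$, consider the parametric family $\sum_j\pi_jg_j(y-m_j)$ with the $g_j$ *known* and the proportions and locations unknown. Let $V(x_0)$ be the location block of its inverse Fisher information matrix, evaluated at $\pi_j(x_0)$ and $m_j(x_0)$.

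**Theorem 2.3.** *Assume (A1)–(A6). In addition to the conditions of Theorem 2.2, these require finite Fisher information, an interior Lebesgue point $x_0$ of a regular cube $U$, and a bandwidth $h=O(n^{-1/(2\alpha+d)})$ with $nh^d$ growing polynomially. With the pilot labelled as in Theorem 2.2,*

$$
\sqrt{nh^d}\,\Big(\hat m_j(x_0)-m_j^U(x_0)-b_j(h)\Big)_{j\le k}\ \xrightarrow{L}\ N\Big(0,\ \frac{e_1^TS^{-1}S^*S^{-1}e_1}{f(x_0)}\,V(x_0)\Big).
$$

*In the setting of Theorem 2.2(c), the same holds with the centering omitted here and in (2.5).*

### 2.3 Asymptotic bandwidth and relative efficiency

Take $d=1$, $\alpha=2$ and a symmetric kernel. Suppose that $m_j''$ is continuous and nonzero at $x_0$, and put $\kappa_2=\int u^2K$ and $\nu_0=\int K^2$. By Theorem 2.3, the asymptotic squared bias plus variance is

$$
\tfrac14h^4\kappa_2^2\,m_j''(x_0)^2+\frac{\nu_0V_{jj}(x_0)}{nhf(x_0)},
$$

which is minimized by

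$$
h_{opt}=\left\{\frac{\nu_0V_{jj}(x_0)}{\kappa_2^2\,m_j''(x_0)^2f(x_0)}\right\}^{1/5}n^{-1/5}.
$$

These are the expressions in the usual expansion of the local linear likelihood estimator built from the true densities (Aerts and Claeskens, 1997). The asymptotic efficiency of (2.5) relative to that benchmark is therefore one. For $k=1$, $V$ is the reciprocal of the Fisher information of the error. By the Cauchy–Schwarz inequality, it is no larger than the variance factor of local modal regression at any response bandwidth.

## 3 Examples

**Case I: a common error distribution.** Suppose that $G_1=\cdots=G_k$. The common characteristic function is nonzero near the origin, so (2.4) is linearly independent exactly when the $m_j(x)$ are distinct. The regular points are those where no two curves meet.

**Case II: different error shapes.** Suppose that the errors happen to be normal with distinct variances. In any linear relation among (2.4), the most slowly decaying component must have zero coefficients, and then so must the others. Every point is regular. We may take $U=[0,1]^d$, and the rate holds through the crossings.

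**Case III: gross contamination.** Let $Y=m(X)+\epsilon$ with probability $\pi(X)$, and otherwise let $Y$ be drawn from an unknown distribution that does not depend on $X$. This is (2.1) with $m_1=m$ and $m_2=0$. Condition (2.2) says that $m(X)$ has no atoms. The theorems allow the outliers to be asymmetric, to overlap the other observations, and to be a large majority.

## 4 Discussion

Some restriction such as (2.2) is needed. If $m_1=m_2$ and $\pi_1/\pi_2$ is constant, the first two components can be merged.

The factors $\lambda_{nj}$ reflect a real difficulty. Start from a model with constant proportions and multiply them by $1-\eta$. Then add an error component of mass $\eta$, uniform on $[-N,N]$, to either the first or the second curve. The two resulting models have proportions that differ by $\eta$. Their $n$-sample distributions differ in total variation by at most $n\eta\sup|m_1-m_2|/(2N)$, which tends to zero as $N\to\infty$. Hence the proportions cannot be estimated uniformly consistently over unrestricted errors. The factors cancel in (2.5).

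Theorem 2.1 fails if each component may have an unknown scale function. For four ordered curves, an equal mixture of two-point distributions on $\{a_1(x),a_2(x)\}$ and $\{a_3(x),a_4(x)\}$ is also such a mixture on $\{a_1(x),a_3(x)\}$ and $\{a_2(x),a_4(x)\}$. A heteroscedastic theory needs further conditions.

The constants in Theorem 2.2 depend on the model, and no rate is claimed at nonregular points. The refinement requires a regular cube $U$ to be specified. Problem (2.3) is nonconvex, and its computation and finite sample behavior are not studied here.

## APPENDIX: PROOFS

**Technical Conditions:**

(A1) $X$ has a density $f$ on $[0,1]^d$ that is bounded and bounded away from zero.

(A2) Each $m_j$ belongs to $\mathcal H$. Each $\pi_j$ is measurable, and $\pi_j\ge1/M$.

(A3) Condition (2.2) holds.

(A4) Each $G_j$ has an absolutely continuous density $g_j$ with $\int g_j'^2/g_j<\infty$.

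(A5) $U$ is a closed dyadic cube of regular points. The point $x_0$ is interior to $U$ and is a Lebesgue point of $f$ and of every $\pi_j$.

(A6) $K$ is a bounded probability density with compact support, $h=O(n^{-1/(2\alpha+d)})$, and $nh^d\ge n^\gamma$ for some $\gamma>0$ and all large $n$.

By Lemma A.3 below, almost every $x_0$ satisfies (A5) for a sufficiently small $U$. "Almost everywhere" (a.e.) refers to the distribution of $X$.

**Lemma A.1.** *Let $E$ have positive probability. Let $\theta_1,\ldots,\theta_J$ be real measurable functions such that, for $j\ne l$, every level set of $\theta_j-\theta_l$ in $E$ is null. Let $\mathcal V_1,\ldots,\mathcal V_J$ be finite-dimensional spaces of complex measurable functions on $E$. Then there is a discrete set $\mathcal N$ such that, for $t\notin\mathcal N$ and $v_j\in\mathcal V_j$,*

$$
\sum_jv_je^{\mathrm it\theta_j}=0\ \text{ a.e. on }E\quad\Longrightarrow\quad v_1=\cdots=v_J=0\ \text{ a.e. on }E .
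$$

*Proof.* Choose a basis of each $\mathcal V_j$ modulo null functions. List all the basis elements as $\phi_1,\ldots,\phi_N$, with $\phi_s\in\mathcal V_{j(s)}$. Put

$$
D_\nu(t)=\det\big[\phi_s(x_i)e^{\mathrm it\theta_{j(s)}(x_i)}\big]_{i,s\le\nu},\qquad D_0=1,
$$

and let $F_\nu\subset E^\nu$ be the set of tuples for which $D_\nu$ is not identically zero in $t$. We show by induction that $F_\nu$ has positive product measure.

Fix a tuple in $F_{\nu-1}$ and write $x=x_\nu$. Expansion along the last row gives

$$
D_\nu(t)=\sum_{s\le\nu}C_s(t)\phi_s(x)e^{\mathrm it\theta_{j(s)}(x)},\qquad C_s(t)=\sum_{\omega\in\Xi}C_{s\omega}e^{\mathrm it\omega}.
$$

The finite set $\Xi$ and the coefficients $C_{s\omega}$ do not depend on $x$. Since $C_\nu=D_{\nu-1}$, some $C_{\nu\omega}$ is nonzero.

For almost every $x\in E$, the sets $\Xi+\theta_j(x)$, $j\le J$, are disjoint. The coefficient of $\exp[\mathrm it\{\omega+\theta_{j(\nu)}(x)\}]$ in $D_\nu$ is then

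$$
\sum_{s\le\nu:\,j(s)=j(\nu)}C_{s\omega}\phi_s(x).
$$

By linear independence, this is nonzero on a set of positive probability. Fubini's theorem completes the induction.

Take $F\subset F_N$ of positive measure on which all $\phi_s(x_i)$ and $\theta_j(x_i)$ are bounded. The function $t\mapsto\int_F|D_N(t)|^2$ is real analytic and not identically zero, so its zero set $\mathcal N$ is discrete. A nontrivial relation at $t$ forces $D_N(t)=0$ a.e., and hence $t\in\mathcal N$. □

**Lemma A.2.** *Assume (2.2). Suppose that, for every $t\in\mathbb D$,*

$$
\varphi(t\mid x)=\sum_{l\le k'}\pi_l'(x)c_l'(t)e^{\mathrm itm_l'(x)}\quad\text{a.e.},
$$

*where the $\pi'_l$ are positive and sum to one, and $|c_l'(t)|\le1$. Then for almost every $x$ there is a partition $I_1,\ldots,I_k$ of $\{1,\ldots,k'\}$ such that $\pi_j(x)=\sum_{l\in I_j}\pi_l'(x)$ and*

$$
\pi_j(x)c_j(t)e^{\mathrm itm_j(x)}=\sum_{l\in I_j}\pi_l'(x)c_l'(t)e^{\mathrm itm_l'(x)} \tag{A.1}
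$$

*for all $t\in\mathbb D$ outside a discrete set.*

*Proof.* By exhaustion, it suffices to prove the conclusion on a subset of positive probability of any given set $E$ of positive probability.

Consider all $k+k'$ curves. If the difference of two of them has an atom on $E$ but is not constant there, replace $E$ by the corresponding level set. After finitely many replacements, each difference is either constant on $E$ or has only null level sets in $E$. Having a constant difference is an equivalence relation, and by (2.2) the $m_j$ lie in different classes.

Apply Lemma A.1 with one representative curve for each class, taking the corresponding space to be the span of the proportions in that class. For $t\in\mathbb D\setminus\mathcal N$, the identity holds class by class. This gives (A.1) a.e. on $E$, with disjoint sets $I_j$.

Take moduli and let $t\downarrow0$ to obtain $\pi_j(x)\le\sum_{l\in I_j}\pi_l'(x)$. Both sets of proportions sum to one. Hence equality holds for every $j$, and the $I_j$ are nonempty and cover $\{1,\ldots,k'\}$. □

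**Proof of Theorem 2.1.** Apply Lemma A.2 with the $c_l'$ equal to the characteristic functions of the second representation. By continuity and conjugation, (A.1) holds for all real $t$, so the corresponding measures agree. If both representations satisfy (2.2), exchanging their roles gives $k=k'$. □

**Lemma A.3.** *Under (A1)–(A3), the nonregular points form a closed null set.*

*Proof.* The real Gram matrix of (2.4), with weight $e^{-t^2}$, is continuous in $x$. The set $E$ where it is singular is therefore closed.

Suppose that $E$ has positive probability. Let $(a(x),b(x))\in\mathbb R^{2k}$ be the first nonzero column of the orthogonal projection onto the kernel of the Gram matrix. This is a measurable function on $E$, and

$$
\sum_jc_j(t)\{a_j(x)+\mathrm itb_j(x)\}e^{\mathrm itm_j(x)}=0\qquad(x\in E,\ t\in\mathbb R).
$$

Apply Lemma A.1 with $\mathcal V_j=\operatorname{span}(a_j,b_j)$. Choose $t>0$ so small that $t\notin\mathcal N$ and every $c_j(t)\ne0$. Then $a_j+\mathrm itb_j=0$ a.e. on $E$, which contradicts $(a,b)\ne0$. □

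Fix a closed dyadic cube $U$ of regular points. Call $t\in\mathbb D$ *good* if the functions $\pi_je^{\mathrm itm_j}$, $j\le k$, are linearly independent over $\mathbb C$, modulo null functions, on $U$. By Lemma A.1, every $t\in\mathbb D$ outside a discrete set is good. Fix a good $t_0$ at which every $c_j(t_0)\ne0$.

For a finite set $T$ of frequencies, define real-linear maps into $\mathbb C^T$ by

$$
A(x)(a,b)=\Big(\sum_jc_j(t)(a_j+\mathrm itb_j)e^{\mathrm itm_j(x)}\Big)_{t\in T},\qquad
B(x)\delta=\Big(\sum_j\pi_j(x)\delta_j(t)e^{\mathrm itm_j(x)}\Big)_{t\in T},
$$

where $(a,b)\in\mathbb R^{2k}$ and $\delta\in\mathbb C^{k\times T}$. Let $Q(x)$ be the projection onto the orthogonal complement of the range of $A(x)$.

**Lemma A.4.** *Under (A1)–(A3), there are a finite set $T\ni t_0$ of good frequencies, a level $q_0$, and $\kappa>0$ such that $|A(x)v|\ge\kappa|v|$ for all $x\in U$, and*

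$$
\max_D\Big|\int_DQ(x)B(x)\delta\,f(x)\,dx\Big|\ge\kappa|\delta|\quad\text{whenever }\delta(t_0)=0. \tag{A.2}
$$

*The maximum is over the dyadic subcubes of $U$ of level $q_0$.*

*Proof.* Good frequencies are dense in $(0,\infty)$, so at each regular point finitely many of them make $A(x)$ injective. By continuity and compactness, one finite set $T_0\ni t_0$ does so uniformly on $U$.

For a finite set $T\supset T_0$ of good frequencies, let $\mathcal K_T$ be the space of functions $v:U\to\mathbb R^{2k}$ for which $Av+B\delta=0$ a.e. for some constant $\delta$. Since $\delta$ determines $v$, this space is finite-dimensional. It decreases as $T$ grows. Choose $T$ to minimize its dimension, so that adding any good frequency leaves it unchanged.

Let $v=(a,b)\in\mathcal K_T$. For every good $t$ there is then a vector $\delta(t)$ with

$$
\sum_j\big[c_j(t)\{a_j(x)+\mathrm itb_j(x)\}+\delta_j(t)\pi_j(x)\big]e^{\mathrm itm_j(x)}=0\quad\text{a.e. on }U.
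$$

Apply Lemma A.1 with $\mathcal V_j=\operatorname{span}(a_j,b_j,\pi_j)$ and a small good $t$. Each bracket vanishes, so $a_j=a_j^0\pi_j$ and $b_j=b_j^0\pi_j$ for real constants $a_j^0$ and $b_j^0$. By goodness,

$$
\delta_j(t)=-c_j(t)(a_j^0+\mathrm itb_j^0)\qquad(t\in T).
$$

If $\delta(t_0)=0$, these constants vanish and $\delta=0$.

Now $QB\delta=0$ a.e. means that $Av+B\delta=0$ a.e. for some $v$. Hence $\delta\mapsto QB\delta f$ is injective on $\{\delta(t_0)=0\}$. An integrable function whose integrals over all dyadic cubes vanish is zero a.e. Since the domain is finite-dimensional, the cubes of one level suffice, and (A.2) follows. □

For the multiscale estimator, put

$$
\zeta_i(t)=\varphi(t\mid X_i)-\sum_jw_{ij}\tilde c_j(t)e^{\mathrm it\tilde m_j(X_i)}.
$$

Choose a level $q_*$ with $2^{-q_*\alpha}\asymp\varepsilon_n$. Then $q_*\le q_n$ for large $n$.

**Lemma A.5.** *Under (A1) and (A2), almost surely for all large $n$, the true parameters give a feasible fit. Moreover, the following hold with a constant $C$ for all $t\in T_n$ and all functions $g$, which may depend on the data. Hölder norms are taken on $D$.*

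*(a) For every dyadic cube $D$ of level at most $q_n$,*

$$
\Big|n^{-1}\sum_{X_i\in D}g(X_i)\zeta_i(t)\Big|\le C\|g\|_\alpha\rho_n .
$$

*(b) For every $D$ of level $q_*$ and every polynomial $P$ of degree at most $r$ with $\sup_D|P|=1$,*

$$
\Big|n_D^{-1}\sum_{X_i\in D}P(X_i)g(X_i)\zeta_i(t)\Big|\le C\|g\|_\alpha\varepsilon_n,\qquad n_D^{-1}\sum_{X_i\in D}P(X_i)^2\ge1/C .
$$

*Proof.* Take the true curves and characteristic functions, with weights $\pi_j(X_i)$. Given the design, Hoeffding's inequality applied to real and imaginary parts shows that each constraint (2.3) fails with probability at most $4n^{-4}$. There are $O(n)$ constraints, so the Borel–Cantelli lemma gives feasibility.

Subtract the constraints for the true and estimated fits, and use the equivalence of norms on polynomials of bounded degree. For every polynomial $p$ of degree at most $2r$,

$$
\Big|\sum_{X_i\in D}p(X_i)\zeta_i(t)\Big|\le C\sup_D|p|\,\sqrt{n_D\log n}. \tag{A.3}
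$$

For (a), let $g_q$ be the piecewise Taylor polynomial of $g$, of degree $r$, on the subcubes of $D$ of level $q$. Then $|g-g_q|\le C\|g\|_\alpha2^{-q\alpha}$. Write $g$ as its Taylor polynomial on $D$, plus the successive differences $g_q-g_{q-1}$, plus $g-g_{q_n}$. The sum of $\sqrt{n_{D'}}$ over the cubes $D'$ of level $q$ is at most $(2^{qd}n)^{1/2}$, and $|\zeta_i|\le2$. By (A.3), the left side of (a) is at most

$$
C\|g\|_\alpha\Big\{\sqrt{\log n/n}\,\sum_{q=0}^{q_n}2^{q(d/2-\alpha)}+2^{-q_n\alpha}\Big\}\le C'\|g\|_\alpha\rho_n .
$$

For (b), apply Bernstein's inequality to the counts and monomial moments of the cubes of level $q_*$. Almost surely for large $n$, all these cubes have $n_D\asymp\varepsilon_n^{-2}\log n$, and their normalized Gram matrices are bounded below. The latter is the second inequality. For the first, $Pg$ is within $C\|g\|_\alpha\varepsilon_n$ of a polynomial of degree at most $2r$ on $D$, so (A.3) applies. □

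**Proof of Theorem 2.2.** The assertion about regular points is Lemma A.3. We work on the probability-one event on which Lemma A.5 holds and the strong law holds for the countably many fixed functions used below. In particular, $\tilde k\le k$ eventually.

*Step 1: consistency.* Every subsequence has a further subsequence along which $\tilde k=k'$ is constant, $\tilde m_l\to m_l'$ uniformly, $\tilde c_l(t)\to c_l'(t)$ for each $t\in\mathbb D$, and the measures $n^{-1}\sum_iw_{il}\delta_{X_i}$ converge weakly. Their limits have densities $\pi_l'f$, where $\pi_l'\ge1/M$ and $\sum_l\pi_l'=1$.

Apply Lemma A.5(a) with $D=[0,1]^d$ and each monomial $g$. In the limit, the hypothesis of Lemma A.2 holds. Hence $k'=k$, and each $I_j$ is a singleton. This proves that $\tilde k=k$ eventually.

For a pair $(j,l)$, there is at most one number $a_{jl}$ such that $c_l'(t)e^{\mathrm ita_{jl}}=c_j(t)$ for all $t\in\mathbb D$ outside a discrete set. Uniqueness follows by taking $t$ small. For each permutation $\sigma$ for which all the $a_{j\sigma(j)}$ exist, put

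$$
F_\sigma=\{x:\ m'_{\sigma(j)}(x)=m_j(x)+a_{j\sigma(j)}\text{ for all }j\}.
$$

By Lemma A.2, these finitely many closed sets cover almost every point. They therefore cover $[0,1]^d$.

If $x$ belongs to two of them, then $c_j(t)e^{\mathrm itm_j(x)}=c_{j'}(t)e^{\mathrm itm_{j'}(x)}$ for some $j\ne j'$ and, by continuity, for all $t$. Such a point is not regular. The sets $F_\sigma\cap U$ are thus disjoint, and connectedness shows that one of them equals $U$. For this $\sigma$, Lemma A.2 gives $\pi'_{\sigma(j)}=\pi_j$ a.e. on $U$. It follows that $c'_{\sigma(j)}(t)e^{\mathrm ita_{j\sigma(j)}}=c_j(t)$ for every good $t$.

The $\zeta_i$ are unchanged by relabelling, and by the transformation

$$
\big(\tilde m_j,\ \tilde c_j(t),\ w_{ij}\big)\mapsto\big(\tilde m_j-a_{nj},\ \lambda_{nj}e^{\mathrm ita_{nj}}\tilde c_j(t),\ w_{ij}/\lambda_{nj}\big). \tag{A.4}
$$

The subsequence argument supplies labels and bounded shifts for which $\tilde m_j\to m_j$ uniformly on $U$ and $\tilde c_j\to c_j$ on the set $T$ of Lemma A.4. A further shift tending to zero, together with factors $\lambda_{nj}\to1$, makes $\tilde c_j(t_0)=c_j(t_0)$ exactly. From now on we use this transformed fit, and write

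$$
\Delta=\max_j\sup_U|\tilde m_j-m_j|\to0,\qquad \delta_j(t)=c_j(t)-\tilde c_j(t).
$$

*Step 2: the rate.* For $X_i\in U$, define $v_i\in\mathbb R^{2k}$ by

$$
v_{ij}=\pi_j(X_i)-w_{ij},\qquad v_{i,k+j}=\pi_j(X_i)\{m_j(X_i)-\tilde m_j(X_i)\}.
$$

Taylor's formula gives, uniformly in $t\in T_n$,

$$
\zeta_i(t)=\sum_j\tilde c_j(t)e^{\mathrm it\tilde m_j(X_i)}(v_{ij}+\mathrm itv_{i,k+j})+\sum_j\pi_j(X_i)\delta_j(t)e^{\mathrm itm_j(X_i)}+O(t^2\Delta^2). \tag{A.5}
$$

Restricted to $T$, this reads

$$
\zeta_i=\tilde A_T(X_i)v_i+B(X_i)\delta_T+O(\Delta^2),
$$

where $\tilde A_T\to A$ uniformly on $U$. Let $\tilde A_T^+$ be the least squares left inverse of $\tilde A_T$, and let $\tilde Q=I-\tilde A_T\tilde A_T^+$. Their entries are smooth functions of $\tilde m(x)$ with uniformly bounded derivatives. They therefore have bounded Hölder norms on $U$.

Multiply by $\tilde Q(X_i)$, which removes $v_i$, and apply Lemma A.5(a). For each $D\subset U$ of level $q_0$,

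$$
\Big\{n^{-1}\sum_{X_i\in D}\tilde Q(X_i)B(X_i)\Big\}\delta_T=O(\rho_n+\Delta^2).
$$

The matrix in braces tends to $\int_DQBf$, and $\delta(t_0)=0$. Hence (A.2) gives

$$
|\delta_T|=O(\rho_n+\Delta^2). \tag{A.6}
$$

Next multiply by $\tilde A_T^+(X_i)$, take coordinate $k+j$, and apply Lemma A.5(b). Uniformly over $D\subset U$ of level $q_*$ and the polynomials $P$ in that lemma,

$$
n_D^{-1}\sum_{X_i\in D}P(X_i)\pi_j(X_i)\{m_j(X_i)-\tilde m_j(X_i)\}=O(\varepsilon_n+\Delta^2).
$$

On $D$, write $m_j-\tilde m_j=P_D+O(\varepsilon_n)$, where $P_D$ is a polynomial of degree at most $r$. If $P_D\ne0$, take $P=P_D/\sup_D|P_D|$. Since $\pi_j\ge1/M$, the Gram bound yields $\sup_D|P_D|=O(\varepsilon_n+\Delta^2)$. Thus $\Delta=O(\varepsilon_n+\Delta^2)$. As $\Delta\to0$, this and (A.6) give

$$
\Delta=O(\varepsilon_n),\qquad|\delta_T|=O(\rho_n). \tag{A.7}
$$

*Step 3: centering and the other frequencies.* Apply Lemma A.5(a) to the entries of $g\tilde A_T^+$, and use (A.7). For every dyadic $D\subset U$ of level at most $q_n$,

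$$
\Big|n^{-1}\sum_{X_i\in D}g(X_i)v_i\Big|\le C\|g\|_\alpha\rho_n. \tag{A.8}
$$

Take $D=U$, with $g=1$ and $g=\tilde m_j$. The sample averages of $w_{ij}1_U$ and $w_{ij}\tilde m_j1_U$ then differ by $O(\rho_n)$ from those of $\pi_j1_U$ and $\pi_jm_j1_U$. The latter are within $O(\sqrt{\log n/n})$ of their expectations almost surely. Therefore

$$
\tilde\mu_j-\mu_j=O(\rho_n). \tag{A.9}
$$

Since $\tilde m_j^U$ is invariant under (A.4), part (a) follows.

Now use (A.8) in (A.5) with $g=e^{\mathrm it\tilde m_j}$, whose Hölder norm is $O\{(1+t)^{r+1}\}$. Together with Lemma A.5(a), this gives

$$
\Big|\sum_j\delta_j(t)\,n^{-1}\sum_{X_i\in D}\pi_j(X_i)e^{\mathrm itm_j(X_i)}\Big|\le C(1+t)^{r+2}\rho_n\qquad(t\in T_n). \tag{A.10}
$$

For a fixed good $t$, the matrix $(\int_D\pi_je^{\mathrm itm_j}f)_{D,j}$ has rank $k$ when $D$ ranges over the subcubes of $U$ of some fixed level. The strong law and (A.10) give $\delta(t)=O(\rho_n)$. With (A.9), this proves (b).

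In the setting of (c), $c_j$ and $c'_l$ are real. Taking $t$ small shows that every $a_{jl}$ that exists is zero. No shift is then needed in (A.4), so (a) and (b) hold without centering. The last assertion follows because, for every subsequential limit, the sets $F_\sigma$ cover the whole cube. □

**Proof of Theorem 2.3.** Write $a_n\lesssim b_n$ if $|a_n|\le C(\log n)^Cb_n$ eventually, and let $\eta$ denote a positive constant that may change. The preceding proof applies to the pilot sample. Replacing $n$ by $n_0$ costs only logarithmic factors.

Under (A.4), the two columns of $\tilde A$ belonging to component $j$ are multiplied by $\lambda_{nj}$. Hence $W_{ij}$ and $R_{ij}$ are both divided by $\lambda_{nj}$, and (2.5) is unchanged. The singular values of $\tilde\Gamma_t$ change by factors tending to one. We may therefore analyze the transformed fit, keeping the same set $\Lambda_n$.

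*Step 1: conditional means.* Define $\Gamma_t$ like $\tilde\Gamma_t$, with $\pi_j(X_i)$ and $m_j$ in place of $w_{ij}$ and $\tilde m_j$. By (A.7), (A.8) and (A.10), uniformly in $t\in T_{n_0}$,

$$
\|\tilde\Gamma_t-\Gamma_t\|\lesssim\varepsilon_n,\qquad|\Gamma_t\delta(t)|\lesssim\rho_n .
$$

The definition of $\Lambda_n$ then gives $\max_{t\in\Lambda_n}|\delta(t)|\lesssim\rho_n$.

Each good $t$ eventually belongs to $\Lambda_n$. Indeed, every cube of the fixed level used after (A.10) is a union of at most $L^d$ cubes of side $1/L$. The smallest singular value of $\Gamma_t$ is therefore at least $\kappa_tL^{-d/2}$ for some $\kappa_t>0$.

In particular, $T\subset\Lambda_n$ eventually, so the singular values of $\tilde A(x)$ are bounded below on $U$. The eigenvalues of $\hat\Omega$ lie between $1/L$ and $L^2+1$. It follows that $H$, $W_{ij}$ and $R_{ij}$ are all $\lesssim1$.

The expansion used in (A.5) shows that $E\{Z(Y)\mid X=x\}$ equals $\tilde A(x)$ applied to the vector with coordinates $\pi_j(x)$ and $\pi_j(x)\{m_j(x)-\tilde m_j(x)\}$, up to an error $\lesssim\rho_n$. Since $H\tilde A=I$, conditionally on the pilot and uniformly on $U$,

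$$
\begin{aligned}
&E(W_{ij}\mid X_i=x)-\pi_j(x)\lesssim\rho_n,\\
&E(R_{ij}\mid X_i=x)-\pi_j(x)\{m_j(x)-\tilde m_j(x)\}\lesssim\rho_n .
\end{aligned} \tag{A.11}
$$

*Step 2: second moments.* Let $p_0(y)=\sum_j\pi_j(x_0)g_j\{y-m_j(x_0)\}$, and let $E_0$ denote expectation under $p_0$. Define $s=(s_1,\ldots,s_{2k})^T$ by

$$
s_j(y)=\frac{g_j\{y-m_j(x_0)\}}{p_0(y)},\qquad s_{k+j}(y)=-\frac{g_j'\{y-m_j(x_0)\}}{p_0(y)} .
$$

By (A2) and (A4), $s\in L^2(p_0)$. Integration by parts shows that the columns of $A_0=E_0(Zs^T)$ are the functions (2.4) at $x_0$, restricted to $\Lambda_n$. By regularity, $\mathcal J=E_0(ss^T)$ is nonsingular.

Let $\Omega_j$ be the second moment matrix of $Z$ under the $j$th component at $x_0$, and put $\Omega_0=\sum_j\pi_j(x_0)\Omega_j$. Apply Hoeffding's inequality simultaneously to all pairs of frequencies in $T_{n_0}$, and use the Hölder continuity of the curves. Almost surely,

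$$
\hat\Omega=L^{-1}I+\sum_j\bar\pi_j\Omega_j+O(n^{-\eta}),
$$

where $\bar\pi_j\to\pi_j(x_0)$ by (A5). Since $0\le\Omega_j\le M\Omega_0$, the matrix $\hat\Omega$ lies between $\{1\mp o(1)\}(\Omega_0+L^{-1}I)$ in the positive semidefinite order.

Put $H_0=(A_0^T\hat\Omega^{-1}A_0)^{-1}A_0^T\hat\Omega^{-1}$ and $\psi_n=H_0Z$. On the kernel window, $\tilde A(x)=A_0+O(n^{-\eta})$, and so $H(x)=H_0+O(n^{-\eta})$. Since $E_0(\psi_ns^T)=I$,

$$
E_0|\psi_n|^2=\operatorname{tr}\mathcal J^{-1}+E_0|\psi_n-\mathcal J^{-1}s|^2. \tag{A.12}
$$

Trigonometric polynomials with good frequencies are dense in $L^2(p_0)$. To see this, note that if $g$ is orthogonal to all of them, the continuous Fourier transform of $gp_0$ vanishes on a dense set, so $gp_0=0$.

Approximate $\mathcal J^{-1}s$ by a vector $\psi^\circ$ of such polynomials, and set $\psi=\{E_0(\psi^\circ s^T)\}^{-1}\psi^\circ$. Then $E_0(\psi s^T)=I$, and $E_0|\psi|^2$ can be made arbitrarily close to $\operatorname{tr}\mathcal J^{-1}$. Eventually $\psi=H_1Z$, where $H_1$ is a fixed matrix padded with zeros.

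The matrix $H_0$ minimizes $\operatorname{tr}(H\hat\Omega H^T)$ subject to $HA_0=I$. Comparison with $H_1$ gives $\limsup E_0|\psi_n|^2\le E_0|\psi|^2$. By (A.12),

$$
\psi_n\to\mathcal J^{-1}s\ \text{ in }L^2(p_0),\qquad H_0\Omega_0H_0^T\to\mathcal J^{-1}.
$$

Using $\Omega_j\le M\Omega_0$ once more, uniformly on the kernel window,

$$
E(R_{ij}R_{il}\mid X_i=x)=(\mathcal J^{-1})_{k+j,k+l}+O(|\pi(x)-\pi(x_0)|)+o(1). \tag{A.13}
$$

*Step 3: the limit distribution.* Replacing $\tilde m_j^U$ by $\tilde m_j$ in (2.5) adds $\tilde\mu_j$ to the estimate. By (A6), $\sqrt{nh^d}\,\rho_n\to0$ at a polynomial rate. In view of (A.9), it suffices to treat the uncentered estimate of $m_j(x_0)$.

Let $P_j$ be the Taylor polynomial of $m_j$ at $x_0$, of degree $r$. Put $N=(n-n_0)h^d$ and

$$
\xi_{ij}=R_{ij}+W_{ij}\{\tilde m_j(X_i)-m_j(X_i)\}.
$$

The estimation error is exactly

$$
e_1^T\Big(N^{-1}\sum_{i>n_0}K_iW_{ij}u_i^*u_i^{*T}\Big)^{-1}N^{-1}\sum_{i>n_0}K_iu_i^*\big[\xi_{ij}+W_{ij}\{m_j(X_i)-P_j(X_i)\}\big].
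$$

Condition on the pilot. Calculating means and variances from (A.11), (A5) and $W_{ij}\lesssim1$, we obtain

$$
N^{-1}\sum K_iW_{ij}u_i^*u_i^{*T}=\pi_j(x_0)f(x_0)S+o_p(1)
$$

and

$$
N^{-1}\sum K_iu_i^*W_{ij}(m_j-P_j)(X_i)=\pi_j(x_0)f(x_0)\int K(u)u^*(m_j-P_j)(x_0+hu)\,du+o_p(h^\alpha).
$$

The second sum therefore contributes $b_j(h)+o_p(h^\alpha)$ to the error, and $h^\alpha=O(N^{-1/2})$.

By (A.11), $E(\xi_{ij}\mid X_i)\lesssim\rho_n$. Also $\xi_{ij}-R_{ij}\lesssim\varepsilon_n$. The vectors $N^{-1/2}\sum K_iu_i^*\xi_{ij}$, $j\le k$, thus have means tending to zero. By (A.13) and (A5), their covariance blocks tend to

$$
f(x_0)(\mathcal J^{-1})_{k+j,k+l}\,S^* .
$$

Their summands are conditionally independent and $\lesssim N^{-1/2}$, so Lindeberg's condition holds. This proves the stated convergence, conditionally and hence unconditionally, with

$$
V_{jl}(x_0)=\frac{(\mathcal J^{-1})_{k+j,k+l}}{\pi_j(x_0)\pi_l(x_0)}. \tag{A.14}
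$$

It remains to identify (A.14). In the model with known densities, the location scores are $\pi_j(x_0)s_{k+j}$. The scores for the proportions span the mean-zero subspace of $\operatorname{span}(s_1,\ldots,s_k)$. The full span contains the constant $1=\sum_j\pi_j(x_0)s_j$, and the location scores have mean zero. Their projections onto the two spaces therefore agree. By the formula for a partitioned inverse, (A.14) is the location block of the inverse Fisher information matrix. □
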